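# A Tree-Based Method for Personalized Sampling of Determinantal Point Processes with Nonlinear Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree of Gillenwater et al. (2019) samples a determinantal point process (DPP) over $N$ items in sublinear time, even when each user supplies new weights for the $D$ item features. It requires similarity to be a dot product. We ask what happens when the weights are placed inside a Gaussian, Matérn, or other radial kernel, where the kernel matrix can have rank $N$ and no dual representation is available. We first show that on any $k$ points such a kernel is spectrally comparable to a sum of kernels that each use at most $\lfloor\log_2 k\rfloor$ features, and that this order is optimal. From this we build one tree that serves all users. For fixed $k$ and a fixed range of weights, it takes $\tilde O(ND^{2\lfloor\log_2 k\rfloor})$ time to construct, and it returns exact personalized $k$-DPP samples in expected time $O(D^5\log^2 N)$, with no assumptions on the data. Finally, under the Orthogonal Vectors hypothesis, any sampler with query time $N^{1-\Omega(1)}$ must pay a factor $D^{\Omega(\log k)}$.

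## 1. Introduction

Recommender systems often use DPPs to choose a small set of items that are individually good and unlike one another. What counts as "unlike" depends on the user: one viewer cares about variety in genre, another about variety in language. Gillenwater et al. (2019) capture this with a diagonal matrix $W$ of feature weights, supplied at query time. When the similarity of items with features $\boldsymbol b_i,\boldsymbol b_j$ is $(W\boldsymbol b_i)^\top(W\boldsymbol b_j)$, they show that a single tree of $D\times D$ summaries supports sampling for every $W$ in time logarithmic in $N$.

Similarity is frequently modeled instead as a decaying function of distance, including in deployed systems (Wilhelm et al., 2018). The same personalization then gives kernels such as

$$L_{ij}=q_iq_j\exp\big(-\|W(\boldsymbol b_i-\boldsymbol b_j)\|^2\big),$$

where $q_j$ is the quality of item $j$. The original tree works because all personalized kernel matrices have their columns in one $D$-dimensional space, and here there is no such space. The obvious alternatives are to scan all $N$ items for each new user, or to tabulate exponentially many weight vectors.

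In this work we show that sublinear personalization survives, and that its price is $D^{\Theta(\log k)}$ for samples of size $k$.

**Low-order interactions.** A $k$-DPP only ever compares $k$ items at a time. We prove that on $k$ points, interactions among more than $\lfloor\log_2k\rfloor$ features are controlled by those of lower order (Theorem 1). Pairs of features suffice for $k\le7$, and triples for $k\le15$. The comparison is multiplicative and uniform in the points, so it holds however ill-conditioned the kernel matrix is.

**Speed.** We precompute a few features for each member of a fixed family of *prototype* users, each of whom weights at most $\lfloor\log_2k\rfloor$ features. A tree over these features gives a proposal distribution for any real user, and rejection makes the sample exact (Theorem 2). The query time is polylogarithmic in $N$ and polynomial in $D$, with exponents independent of $k$.

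**Lower bounds.** The oversampling needed by the best user-independent proposal is, unconditionally, $D^{\log_2k+O(1)}$ in the worst case (Theorem 3). Under a standard hypothesis, no data structure avoids an exponent of order $\log k$ (Theorem 4). Both lower bounds rise to $D^{\Omega(k)}$ if $W$ may be an arbitrary matrix. Restricting users to diagonal weights therefore gives an exponential saving in the exponent.

**Related work.** Repeated sampling from a *fixed* kernel is now very fast (Dereziński et al., 2019; Barthelmé et al., 2023). Anari et al. (2022) draw approximate samples in $\tilde O(k^\omega)$ time after $\tilde O(Nk^{\omega-1})$ preprocessing, where $\omega$ is the matrix multiplication exponent. That preprocessing must be repeated for each $W$, as must a Nyström approximation (Affandi et al., 2013). Calandriello et al. (2020) can avoid reading some items, but read $\Omega(N)$ in the worst case. Han et al. (2022) extend the tree to nonsymmetric kernels, still of low rank. Sampling distributions that serve many kernels at once are known for regression on an interval (Avron et al., 2019; Meyer & Musco, 2020). We know of no earlier sampler with worst-case sublinear time for radial kernels with query-time weights.

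The closest precedent for Theorem 1 comes from population recovery. Wigderson & Yehudayoff (2012) and Lovett & Zhang (2015) isolate one of $k$ points of the Boolean cube using interactions of order $\log_2k$ with controlled coefficients. Theorem 1 is a counterpart for real vectors, with no separation between points and with arbitrary scales. Sums of low-order kernels have also been proposed as statistical models in their own right (Duvenaud et al., 2011). Other tools are credited where they are used.

## 2. Background and Notation

Each item $j\in[N]$ has features $\boldsymbol b_j\in\mathbb R^D$ and a quality $q_j>0$. Fix a profile

$$g(s)=\mathbb E\,e^{-Zs},$$

where $Z\ge0$ is a random variable that is not almost surely zero. Up to scaling, these give exactly the continuous, nonconstant radial kernels that are positive semidefinite (PSD) in every dimension (Schoenberg, 1938). They include the Gaussian, Matérn, and rational quadratic kernels, and they are strictly positive definite on distinct points.

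A user is a nonnegative vector $w$. With $W=\mathrm{diag}(w)$, the user's kernel and $k$-DPP (Kulesza & Taskar, 2011) are

$$L^w_{ij}=q_iq_j\,g\big(\|W(\boldsymbol b_i-\boldsymbol b_j)\|^2\big),\qquad \mathcal P_w(Y)\propto\det L^w_Y\quad(|Y|=k).$$

We fix $k\ge2$ and set $d=\lfloor\log_2k\rfloor$. A user is *admissible* if $\mathrm{rank}\,L^w\ge k$ and every $w_i\in\{0\}\cup[1,\Phi]$. The lower endpoint is only a choice of units, and $\Phi$ enters our bounds through $\log\Phi$. We write $w_A$ for $w$ with its entries outside $A\subseteq[D]$ set to zero, and $\circ$ for the entrywise product. Real arithmetic, square roots, rounding to a power of two, evaluating $g$, and drawing a uniform variable each cost one operation.

**Kernel norms.** For a finitely supported signed measure $\nu$ and a PSD quadratic form $Q$, let

$$\|\nu\|_Q^2=\sum_{x,y}\nu(x)\nu(y)\,g(Q(x-y)).$$

We write $\|\nu\|_w$ when $Q$ is $Q_w(x)=\sum_iw_i^2x_i^2$. Call $\nu$ *$k$-sparse* if its support has at most $k$ points. An inequality between these norms for all $k$-sparse $\nu$ is an inequality, in the PSD order, between kernel matrices on any $k$ points.

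**Extension steps.** The residual of item $j$ given a set $Y$, and the total residual, are

$$r^w_Y(j)=\min_{c}\Big\|\delta_{\boldsymbol b_j}-\sum_{y\in Y}c_y\delta_{\boldsymbol b_y}\Big\|_w^2,\qquad R^w(Y)=\sum_jq_j^2\,r^w_Y(j).\tag{1}$$

Suppose $|Y|<k$ and $\det L^w_Y>0$. Then $q_j^2r_Y^w(j)=\det L^w_{Y\cup j}/\det L^w_Y$ for $j\notin Y$. An *extension step* from $Y$ draws $j$ with probability $q_j^2r^w_Y(j)/R^w(Y)$. Known results show that this is the only primitive we need.

**Proposition 1** (Deshpande & Vempala, 2006; Anari et al., 2021; Göbel et al., 2024)**.** *For any $k\ge1$ and any PSD kernel of rank at least $k$, an exact $k$-DPP sample can be drawn with $O(k^2\log N)$ extension steps and an expected $\mathrm{poly}(k)\log N$ further operations and kernel evaluations.*

All proofs, including one for this statement, are in the appendix. Our bounds depend on $g$ through a single number.

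**Proposition 2.** *There is a $\Gamma\ge1$ such that $\|\nu\|^2_{2w}\le\Gamma\|\nu\|_w^2$ for all $w$ and all $k$-sparse $\nu$. One may always take $\Gamma=k^281^k$. For the Matérn kernel of smoothness $\alpha$, one may take $\Gamma=4^\alpha$.*

Throughout, $f(k)$ denotes an explicit quantity of the form $(k\Gamma)^{O(\log k\,\log\log k)}$, which may change between occurrences. (Read $\log\log k$ as at least $1$.) It is quasi-polynomial in $k$ for a fixed Matérn kernel, and is $2^{\tilde O(k)}$ for every profile.

## 3. Low-Order Interactions

A radial kernel is an average of plane waves $e^{\mathrm i\langle\theta,x\rangle}$, each of which is a product of one factor per feature. A wave with $n$ factors has $2^n$ subproducts, and once $2^n>k$ these are linearly dependent on any $k$ points. We use such a dependence to rewrite the wave with fewer features, at the cost of doubling some frequencies. Proposition 2 pays for the doubling. Repeating the argument gives our structural result.

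**Theorem 1** (Interactions of order $\log_2k$ suffice)**.** *Let $w$ have $n\ge1$ nonzero entries and let $\nu$ be $k$-sparse. Then*

$$\frac1k\max_{|A|\le d}\|\nu\|_{w_A}^2\;\le\;\|\nu\|_w^2\;\le\;(k\Gamma)^{O(\log n+\log k\log\log k)}\max_{|A|\le d}\|\nu\|_{w_A}^2 .$$

The order cannot be lowered. Put signs $(-1)^{x_1+\dots+x_d}$ on the cube $\{0,1\}^d$ and take unit weights. This $k$-sparse measure has positive norm, and its norm vanishes as soon as one of the $d$ weights is removed.

Using Theorem 1 directly would make each query touch $D^{\Theta(\log k)}$ terms. To move that cost into preprocessing, we adapt the terms to the items already chosen.

Define a *prototype* to be a vector with at most $d$ nonzero entries, each a power of two in $[1,2\Phi\sqrt{D+1}]$. If $M=O(\log(2D\Phi))$ is the number of such powers, then the set $\mathcal U$ of prototypes has

$$|\mathcal U|\le(DM+1)^d .$$

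Given $w$ and $Y$ with $|Y|<k$, let $E$ be the span of the differences $\boldsymbol b_y-\boldsymbol b_{y'}$ for $y,y'\in Y$. Quadratic forms on $E$ form a space of dimension at most $\binom{k-1}2$. Carathéodory's theorem therefore gives multipliers $\mu_i\ge0$, supported on a set $J$ with $|J|<k^2$, such that

$$\sum_i\mu_i=D,\qquad \sum_i\mu_iw_i^2x_i^2=Q_w(x)\quad\text{for all }x\in E.\tag{2}$$

They can be found in $D\,\mathrm{poly}(k)$ time by starting from $\mu=\mathbf 1$ and eliminating one coordinate at a time. Let $v_i$ be $w_i\sqrt{\mu_i+1}$ rounded up to a power of two, with $v_i=0$ if $w_i=0$. The *active prototypes* are

$$\mathcal A=\{v_A:\ |A|\le d,\ |A\setminus J|\le1\}\subseteq\mathcal U.\tag{3}$$

There are at most $(D+1)k^{2d}$ of them.

**Proposition 3.** *There are explicit $\Lambda_1\le f(k)D$ and $\Lambda_2\le f(k)D^2$ such that, for every item $j$ and every $\nu$ supported on the feature vectors of $Y\cup\{j\}$,*

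$$\frac{1}{\Lambda_1}\|\nu\|_w^2\;\le\;\sum_{u\in\mathcal A}\|\nu\|_u^2\;\le\;\Lambda_2\|\nu\|_w^2 .$$

The same set $\mathcal A$ serves all $N$ candidates $j$, and it is computed from $w$ and $Y$ alone.

## 4. Personalized Sampling

A prototype's kernel may still have rank $N$, so we split it into a few explicit features and a remainder.

Let $\phi_u(j)$ be unit vectors with $\langle\phi_u(i),\phi_u(j)\rangle=g(Q_u(\boldsymbol b_i-\boldsymbol b_j))$. For each $u\in\mathcal U$ we choose a set $P_u$ of at most $k-1$ *pivots*. Let $\psi_u(j)$ be the coordinates, in an orthonormal basis, of the projection of $\phi_u(j)$ onto the span of $\{\phi_u(i):i\in P_u\}$. A partial Cholesky factorization computes these coordinates. The remainder has squared length

$$t_u(j)=1-\|\psi_u(j)\|^2=r^u_{P_u}(j).$$

We call the pivots *good* if

$$R^u(P_u)\le2k\,R^u(Y)\qquad\text{for all }u\in\mathcal U\text{ and all }|Y|<k.\tag{4}$$

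Write $\psi(j)$ for the concatenation of all the $\psi_u(j)$. Following Gillenwater et al. (2019), we place the items at the leaves of a balanced binary tree. The node with item set $S$ stores

$$\Sigma^{(S)}=\sum_{j\in S}q_j^2\,\psi(j)\psi(j)^\top,\qquad z^{(S)}_u=\sum_{j\in S}q_j^2\,t_u(j)\quad(u\in\mathcal U).\tag{5}$$

**Algorithm 1** Tree construction, with failure probability $\delta$

1. For each $u\in\mathcal U$, run at most $k-1$ steps of pivoted Cholesky on $L^u$. If the total residual reaches zero, take these pivots as $P_u$.
2. For every other $u$, draw $\lceil\log_2(|\mathcal U|/\delta)\rceil$ samples from the $(k-1)$-DPP of $L^u$, using Proposition 1 with linear scans. Take as $P_u$ the sample with the smallest $R^u$.
3. Compute all $\psi_u(j)$ and $t_u(j)$, and accumulate (5) from the leaves upward.

Now consider an extension step for a user $w$ from a set $Y$. Let $\psi_{\mathcal A}(j)$ and $\Sigma^{(S)}_{\mathcal A}$ keep only the blocks of active prototypes. Let $\Psi$ have columns $\psi_{\mathcal A}(y)$ for $y\in Y$, and let $G$ be the $|Y|\times|Y|$ matrix with entries $\sum_{u\in\mathcal A}g(Q_u(\boldsymbol b_y-\boldsymbol b_{y'}))$. It is invertible by Proposition 3, since $\det L^w_Y>0$. Define

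$$H=I-\Psi G^{-1}\Psi^\top,\qquad h(j)=\psi_{\mathcal A}(j)^\top H\,\psi_{\mathcal A}(j)+\sum_{u\in\mathcal A}t_u(j),\tag{6}$$

with $H=I$ when $Y$ is empty. The weighted mass of $h$ below a node can be read from the stored statistics:

$$\sum_{j\in S}q_j^2h(j)=\mathbf 1^\top\big[H\circ\Sigma^{(S)}_{\mathcal A}\big]\mathbf 1+\sum_{u\in\mathcal A}z_u^{(S)}.\tag{7}$$

The next proposition shows that $h$ is a usable envelope for the true residual.

**Proposition 4.** *For any pivots, $r^w_Y(j)\le2\Lambda_1h(j)$ for every $j$. For good pivots, $\sum_jq_j^2h(j)\le(6k+2)\Lambda_2R^w(Y)$.*

**Algorithm 2** Personalized extension step from $Y$

1. Compute $\mathcal A$ from (3) and $H$ from (6).
2. Walk from the root to a leaf $j$, choosing each child with probability proportional to (7).
3. Return $j$ with probability $r_Y^w(j)/(2\Lambda_1h(j))$. Otherwise go back to step 2.

Using Algorithm 2 inside Proposition 1 gives the full sampler.

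**Theorem 2** (Sublinear personalized sampling with radial kernels)**.** *For arbitrary features and qualities:*

- *Algorithm 1 takes expected time $\mathrm{poly}(k)\,N|\mathcal U|\big(|\mathcal U|+\log N\log(|\mathcal U|/\delta)\big)$. For fixed $k$ and $\delta$ this is $\tilde O\big(N(DM)^{2\lfloor\log_2k\rfloor}\big)$.*
- *Given the tree and any admissible $w$, the sampler's output has law exactly $\mathcal P_w$.*
- *With probability at least $1-\delta$ over the construction, the expected time per sample is at most $f(k)D^5\log^2N$ for all admissible users simultaneously.*

By contrast, the samplers discussed in Section 1 need $\Omega(N)$ time per new user in the worst case. The construction cost matches the $O(ND^2)$ of the original tree, up to logarithms and $\mathrm{poly}(k)$, once $D$ is replaced by the lifted dimension $k|\mathcal U|$. An unlucky construction can slow the sampler down but cannot bias it.

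## 5. Lower Bounds

Is a lifted dimension near $D^{\log_2k}$ really needed? Define the *total exposure* of a catalog as

$$X=\sum_{j=1}^N\ \sup_{w\text{ admissible}}\ \mathcal P_w(j\in Y).$$

This is analogous to the total sensitivity of Langberg & Schulman (2010). It is the least $c$ for which some user-independent distribution $\pi$ satisfies $\mathcal P_w(j\in Y)\le c\,\pi_j$ for all $w$ and $j$.

With a linear kernel on $D'$ features, inclusion probabilities are bounded by leverage scores, so $X\le D'$. Thus any linear model whose inclusion probabilities dominate ours to within a factor $c$ needs at least $X/c$ features.

**Theorem 3** (Total exposure)**.** *Every catalog has $X\le f(k)D^3(DM)^d$, regardless of $N$. For every profile and every $D>d$, some catalog has $X\ge\binom{D-1}{d}$. If $W$ may be an arbitrary matrix, some catalog has $X\ge\binom D{k-1}$.*

For fixed $k$ and $\Phi$, the worst case is therefore $D^{\log_2k+O(1)}$, with an absolute constant in the exponent.

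To cover all data structures, we use the randomized *Orthogonal Vectors (OV) hypothesis*. It states that for every $\varepsilon>0$ there is a $c\ge1$ such that no bounded-error algorithm decides in $O(n^{2-\varepsilon})$ time whether two sets of $n$ vectors in $\{0,1\}^{\lceil c\log_2n\rceil}$ contain an orthogonal pair. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005). We assume it in the machine model in which the sampler runs.

**Theorem 4** (The exponent must grow like $\log k$)**.** *Assume the OV hypothesis. For all $C\ge1$ and $0<\sigma\le1$, there are $\gamma>0$ and $k_0$ such that, for every fixed $k\ge k_0$ and every profile, no data structure achieves both:*

- *preprocessing time $O(N^CD^{\gamma\log_2k})$;*
- *expected query time $O(N^{1-\sigma}D^{\gamma\log_2k})$, with output within total variation distance $1/4$ of $\mathcal P_w$.*

*This holds even for unit qualities and $w\in\{0,1\}^D$. If $W$ may be an arbitrary matrix, it holds with $k$ in place of $\log_2k$.*

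For large $k$, the query time of Theorem 2 is within the second bound. Its preprocessing exponent is therefore optimal up to a constant factor, even among approximate samplers.

## 6. Conclusion

Query-time feature weights do not require a linear kernel. A sample of size $k$ can detect interactions among only $\lfloor\log_2k\rfloor$ features, up to bounded distortion, and this fact determines the cost of serving every user from one tree.

Our results are theoretical. The factor $f(k)$ is large, and we report no experiments. We do not know whether $f(k)$ can be made polynomial, or whether the dependence of the construction on $\log\Phi$ can be removed.

## References

Affandi, R. H., Kulesza, A., Fox, E., and Taskar, B. Nyström Approximation for Large-Scale Determinantal Processes. In *AISTATS*, 2013.

Anari, N., Liu, K., Oveis Gharan, S., Vinzant, C., and Vuong, T.-D. Log-Concave Polynomials IV: Approximate Exchange, Tight Mixing Times, and Near-Optimal Sampling of Forests. In *STOC*, 2021.

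Anari, N., Liu, Y. P., and Vuong, T.-D. Optimal Sublinear Sampling of Spanning Trees and Determinantal Point Processes via Average-Case Entropic Independence. In *FOCS*, 2022.

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. A Universal Sampling Method for Reconstructing Signals with Simple Fourier Transforms. In *STOC*, 2019.

Barthelmé, S., Tremblay, N., and Amblard, P.-O. A Faster Sampler for Discrete Determinantal Point Processes. In *AISTATS*, 2023.

Calandriello, D., Dereziński, M., and Valko, M. Sampling from a k-DPP without Looking at All Items. In *NeurIPS*, 2020.

Dereziński, M., Calandriello, D., and Valko, M. Exact Sampling of Determinantal Point Processes with Sublinear Time Preprocessing. In *NeurIPS*, 2019.

Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. Matrix Approximation and Projective Clustering via Volume Sampling. *Theory of Computing*, 2, 2006.

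Deshpande, A. and Vempala, S. Adaptive Sampling and Fast Low-Rank Matrix Approximation. In *RANDOM*, 2006.

Duvenaud, D., Nickisch, H., and Rasmussen, C. E. Additive Gaussian Processes. In *NIPS*, 2011.

Gillenwater, J., Kulesza, A., Mariet, Z., and Vassilvitskii, S. A Tree-Based Method for Fast Repeated Sampling of Determinantal Point Processes. In *ICML*, 2019.

Göbel, A., Liu, J., Manurangsi, P., and Pappik, M. Perfect Sampling from Rapidly Mixing Markov Chains. arXiv:2410.00882, 2024.

Han, I., Gartrell, M., Gillenwater, J., Dohmatob, E., and Karbasi, A. Scalable Sampling for Nonsymmetric Determinantal Point Processes. In *ICLR*, 2022.

Kulesza, A. and Taskar, B. k-DPPs: Fixed-Size Determinantal Point Processes. In *ICML*, 2011.

Langberg, M. and Schulman, L. J. Universal ε-Approximators for Integrals. In *SODA*, 2010.

Lovett, S. and Zhang, J. Improved Noisy Population Recovery, and Reverse Bonami–Beckner Inequality for Sparse Functions. In *STOC*, 2015.

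Meyer, R. A. and Musco, C. The Statistical Cost of Robust Kernel Hyperparameter Tuning. In *NeurIPS*, 2020.

Schoenberg, I. J. Metric Spaces and Completely Monotone Functions. *Annals of Mathematics*, 39, 1938.

Turán, P. *On a New Method of Analysis and Its Applications*. Wiley, 1984.

Vybíral, J. A Variant of Schur's Product Theorem and Its Applications. *Advances in Mathematics*, 368, 2020.

Wigderson, A. and Yehudayoff, A. Population Recovery and Partial Identification. In *FOCS*, 2012.

Wilhelm, M., Ramanathan, A., Bonomo, A., Jain, S., Chi, E. H., and Gillenwater, J. Practical Diversified Recommendations on YouTube with Determinantal Point Processes. In *CIKM*, 2018.

Williams, R. A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications. *Theoretical Computer Science*, 348, 2005.

## A. Proofs

### A.1. Proof of Proposition 1

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $L$, let $e_t$ be their elementary symmetric polynomials, and put $\tau_t=\sum_{i>t}\lambda_i$. Then

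$$R(Y)\ge\tau_{|Y|},\qquad e_{t+1}\le e_t\tau_t.\tag{8}$$

The first inequality is the Eckart–Young theorem. The second holds because the largest of $t+1$ distinct indices exceeds $t$.

Let $p(Y)=\det L_Y/e_k$ be the target law. Performing $k$ extension steps from $\emptyset$ gives a law $p_0$. Summing over the $k!$ orders of $Y$ and using (8),

$$p_0(Y)\le\frac{k!\det L_Y}{\tau_0\cdots\tau_{k-1}}\le k!\,p(Y).$$

Next run $T$ steps of the down-up walk $P$, which deletes a uniform element and performs an extension step. This walk is reversible for $p$. By Theorem 1 of Anari et al. (2021), which covers $k$-DPPs, it is within total variation distance $\epsilon$ of $p$ after $O(k\log(k/\epsilon))$ steps from any state in the support. Take $\epsilon=\eta/k!$. By reversibility, the resulting law satisfies

$$\frac{p_T(Y)}{p(Y)}=\sum_{Y'}P^T(Y,Y')\frac{p_0(Y')}{p(Y')}\le1+k!\,\epsilon=1+\eta .$$

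Hence $(p-(1-\eta)p_T)/\eta$ is a probability distribution.

As in Göbel et al. (2024), output the state of the walk with probability $1-\eta$. Otherwise, compute this correcting distribution by enumeration and sample from it. The output has law $p$. Enumeration takes $(T+1)N^{O(k)}$ operations, so choosing $\eta=N^{-ck}$ for a large constant $c$ makes its expected cost $O(T)$. Finally, $T=O(k^2\log N)$ because $k\le N$. ∎

### A.2. Monotonicity and the proof of Proposition 2

Write $\hat\nu(\theta)=\sum_x\nu(x)e^{\mathrm i\langle\theta,x\rangle}$. Let $\xi$ be $\sqrt{2Z}$ times an independent standard Gaussian vector. Then

$$\|\nu\|_w^2=\mathbb E\,|\hat\nu(w\circ\xi)|^2.\tag{9}$$

**Lemma 1.** *Let $\nu$ be $k$-sparse, and let $Q'\le Q$ be PSD forms on the span of the differences of its support points. Then $\|\nu\|^2_{Q'}\le k\|\nu\|^2_Q$.*

*Proof.* Condition on $Z$, and let $K,K'$ be the two Gaussian kernel matrices on the support. Then $K=K'\circ V\circ V$, where $V_{xy}=e^{-Z(Q-Q')(x-y)/2}$ is the Gram matrix of some unit vectors $a_x\in\mathbb R^k$. For any real $c$,

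$$c^\top(V\circ V)c=\Big\|\sum_xc_xa_xa_x^\top\Big\|_F^2\ge\frac1k\Big(\sum_xc_x\Big)^2,$$

by comparing the Frobenius norm with the trace. This is the inequality $V\circ V\succeq\mathbf 1\mathbf 1^\top/k$ of Vybíral (2020). Schur's product theorem gives $K\succeq K'/k$. Now average over $Z$. ∎

*Proof of Proposition 2.* For a Matérn kernel, $Z$ has density proportional to $z^{-\alpha-1}e^{-c/z}$ for some $c>0$. The density of $4Z$ is at most $4^\alpha$ times that of $Z$. Since $\|\nu\|_w^2$ is the expectation of a nonnegative function of $Z$, the claim follows.

For general $g$ we use an extrapolation in the style of Turán (1984). List the support as $x_1,\dots,x_k$, padding with points of zero mass if needed. Fix $\xi$, and put $\zeta_a=e^{\mathrm i\langle w\circ\xi,x_a\rangle/k}$ and

$$F(t)=\sum_a\nu(x_a)\zeta_a^t=\hat\nu\big(\tfrac tk\,w\circ\xi\big).$$

Newton interpolation gives, for every $\zeta\in\{\zeta_1,\dots,\zeta_k\}$,

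$$\zeta^{2k}=\sum_{i=0}^{k-1}s_{2k-i}(\zeta_1,\dots,\zeta_{i+1})\prod_{a\le i}(\zeta-\zeta_a),$$

where $s_m$ is the complete homogeneous symmetric polynomial of degree $m$. The $i$-th coefficient is a sum of $\binom{2k}i$ terms of modulus one. So the right side is a polynomial in $\zeta$ of degree less than $k$, whose coefficients have absolute sum at most $\sum_i\binom{2k}i2^i\le9^k$.

It follows that $|F(2k)|^2\le81^k\sum_{t=0}^{k-1}|F(t)|^2$. Take expectations, and apply (9) and Lemma 1 to each of the $k$ terms. ∎

### A.3. Proof of Theorem 1

The left inequality is Lemma 1. For the right one, set $\beta=2(k+1)^2\sqrt{k\Gamma}$.

**Lemma 2.** *Let $w$ have support $T$. Let $\mathcal F$ be a family of $k+1$ distinct subsets of $T$, in which every chain under inclusion has at most $m$ members. For every $k$-sparse $\nu$ there are $A,A'\in\mathcal F$ with $A\not\subseteq A'$ and*

$$\|\nu\|_w\le\beta^m\,\|\nu\|_{w_{T\setminus(A\setminus A')}} .$$

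*Proof.* Assign each $A\in\mathcal F$ a height $\mathrm{ht}(A)\in\{0,\dots,m-1\}$ that strictly increases along strict inclusions.

Fix $\theta\in\mathbb R^D$. The $k+1$ functions $x\mapsto e^{\mathrm i\langle\theta_{A'},x\rangle}$, for $A'\in\mathcal F$, satisfy a nontrivial linear relation on the support of $\nu$. Call its coefficients $c_{A'}$, and choose $A$ maximizing $|c_A|\beta^{\mathrm{ht}(A)}$. Multiply the relation by $e^{\mathrm i\langle\theta-\theta_A,x\rangle}/c_A$ and sum against $\nu$. This gives

$$\hat\nu(\theta)=-\sum_{A'\ne A}\frac{c_{A'}}{c_A}\,\hat\nu(\theta-\theta_A+\theta_{A'}).$$

By the choice of $A$, the ratio $|c_{A'}/c_A|$ is at most $\beta^{-1}$ when $A\subsetneq A'$, and at most $\beta^{m-1}$ in all cases. The set $A$ depends on $\theta$, but summing over all ordered pairs removes this dependence:

$$|\hat\nu(\theta)|\le\beta^{-1}\sum_{A\subsetneq A'}|\hat\nu(\theta-\theta_A+\theta_{A'})|+\beta^{m-1}\sum_{A\not\subseteq A'}|\hat\nu(\theta-\theta_A+\theta_{A'})| .$$

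Put $\theta=w\circ\xi$ and take $L^2$ norms in $\xi$, using (9) and Minkowski's inequality. The vector $w-w_A+w_{A'}$ is nonnegative, vanishes on $A\setminus A'$, and is at most $2w$ elsewhere. Lemma 1 and Proposition 2 therefore give

$$\|\nu\|_{w-w_A+w_{A'}}\le\sqrt{k\Gamma}\,\|\nu\|_{w_{T\setminus(A\setminus A')}} .$$

In the first sum $A\setminus A'$ is empty. Each sum has at most $(k+1)^2$ terms, so

$$\|\nu\|_w\le\tfrac12\|\nu\|_w+\tfrac12\beta^m\max_{A\not\subseteq A'}\|\nu\|_{w_{T\setminus(A\setminus A')}} .$$

Rearranging proves the lemma. ∎

Apply Lemma 2 repeatedly while the current support size $n'$ exceeds $d$. Each application removes at least one feature. Use the first of the following cases that applies.

1. **$n'\ge64\ln(k+1)$.** Draw $k+1$ independent uniform subsets. By a Chernoff bound, an ordered pair has $|A\setminus A'|<n'/8$ with probability at most $e^{-n'/32}\le(k+1)^{-2}$. So some family has $|A\setminus A'|\ge n'/8$ for all $k(k+1)$ ordered pairs. Then $m=1$, and at least an eighth of the support is removed. This case occurs $O(\log n)$ times.
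2. **$\binom{n'}{\lfloor n'/2\rfloor}\ge k+1$.** Take $k+1$ subsets of equal size, so $m=1$. Since $n'=O(\log k)$, this case occurs $O(\log k)$ times.
3. **Otherwise.** Since $n'>d$, we have $2^{n'}\ge k+1$, and any $k+1$ distinct subsets have $m\le n'+1=O(\log k)$. The failure of case 2 gives $2^{n'}\le(n'+1)k$, so $n'\le d+O(\log\log k)$. This case occurs $O(\log\log k)$ times.

The exponents of $\beta$ sum to $O(\log n+\log k\log\log k)$, and $\beta=(k\Gamma)^{O(1)}$. ∎

### A.4. Proof of Proposition 3

The multipliers in (2) can be as large as $D$. Paying for them by repeated use of Proposition 2 would cost a power of $D$ that grows with $k$. The next lemma shows that stretching in a single extra direction costs only a linear factor.

We identify items with their feature vectors. Put $x=\boldsymbol b_j$, and let $E^+$ be the span of the differences of points in $Y\cup\{x\}$.

**Lemma 3.** *Let $Q',Q$ be PSD forms with $Q'\le Q$ on $E$ and $Q'\le\rho Q$ on $E^+$, where $\rho\ge1$. Then $\|\nu\|_{Q'}^2\le(2k+4\rho)\|\nu\|_Q^2$ for every $\nu$ supported on $Y\cup\{x\}$.*

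*Proof.* If $E^+=E$, use Lemma 1. Otherwise, condition on $Z$ and absorb it into both forms, so that $g(s)=e^{-s}$.

Let $x'$ minimize $Q(x-x')$ over the affine hull of $Y$, and let $\Delta$ be the minimum. Then $x-x'$ is $Q$-orthogonal to $E$. Write $\nu=\nu_0+c\,\delta_x$ with $\nu_0$ supported on $Y$, and put $\nu'=\nu_0+c\,\delta_{x'}$.

Let $\Pi:E^+\to E$ be the linear map that fixes $E$ and sends $x-x'$ to zero. Then $Q'(\Pi z)\le Q(\Pi z)\le Q(z)$ on $E^+$. The norm of $\nu$ under the form $z\mapsto Q'(\Pi z)$ equals $\|\nu'\|_{Q'}$. So Lemma 1 gives

$$\|\nu'\|_{Q'}^2\le k\|\nu\|_Q^2 .$$

Next, $Q(x-y)=\Delta+Q(x'-y)$ for $y\in Y$. Expanding the norm gives

$$\|\nu\|_Q^2=\|\nu_0+ce^{-\Delta}\delta_{x'}\|_Q^2+c^2(1-e^{-2\Delta})\ge c^2(1-e^{-\Delta}).$$

Hence

$$\|\nu-\nu'\|_{Q'}^2\le2c^2(1-e^{-\rho\Delta})\le2\rho c^2(1-e^{-\Delta})\le2\rho\|\nu\|_Q^2 .$$

Conclude with $\|\nu\|^2_{Q'}\le2\|\nu'\|^2_{Q'}+2\|\nu-\nu'\|^2_{Q'}$. ∎

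Now put $Q_0(z)=\sum_i\mu_iw_i^2z_i^2$. By (2), $Q_0=Q_w$ on $E$, and $Q_0\le DQ_w$ everywhere. By construction,

$$(\mu_i+1)w_i^2\le v_i^2\le4(\mu_i+1)w_i^2 .$$

*Right inequality.* For $u\in\mathcal A$ we have $Q_{u/4}\le(Q_0+Q_w)/4$. This is at most $Q_w$ on $E$ and at most $DQ_w$ everywhere. Two uses of Proposition 2, followed by Lemma 3, give

$$\|\nu\|_u^2\le\Gamma^2(2k+4D)\|\nu\|_w^2 .$$

So we may take $\Lambda_2=(D+1)k^{2d}\Gamma^2(2k+4D)$.

*Left inequality.* Write $E^+=E+\mathbb Rs$ with $s$ being $Q_0$-orthogonal to $E$. (Take $s=0$ if $E^+=E$.) Choose $i$ maximizing $w_i|s_i|$, and let $T=J\cup\{i\}$. For $z=e+cs$ with $e\in E$,

$$\|We\|^2=Q_0(e)\le Q_0(z),\qquad \|cWs\|\le\sqrt D\,w_i|cs_i|\le\sqrt D\,\big(w_i|z_i|+\|We\|\big).$$

Therefore $\|Wz\|\le2\sqrt D\,(\|We\|+w_i|z_i|)$, and

$$Q_w(z)\le8D\big(Q_0(z)+w_i^2z_i^2\big)\le8D\,Q_{v_T}(z).$$

On $E$ we have $Q_w=Q_0\le Q_{v_T}$. Lemma 3 now gives $\|\nu\|_w^2\le(2k+32D)\|\nu\|_{v_T}^2$.

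Since $|T|\le k^2$, Theorem 1 bounds $\|\nu\|^2_{v_T}$ by $f(k)\|\nu\|^2_{v_A}$ for some $A\subseteq T$ with $|A|\le d$. This $v_A$ belongs to $\mathcal A$. ∎

### A.5. Proof of Proposition 4

Let $\phi(j)=\bigoplus_{u\in\mathcal A}\phi_u(j)$. Splitting each summand along its pivot span gives an orthogonal decomposition $\phi(j)=\psi_{\mathcal A}(j)\oplus\chi(j)$, where

$$\|\chi(j)\|^2=t(j):=\sum_{u\in\mathcal A}t_u(j).$$

Let $\Pi$ be the orthogonal projection away from the span of $\{\phi(y):y\in Y\}$, and put $r'(j)=\|\Pi\phi(j)\|^2$. This is the minimum in (1) with the squared norm replaced by $\sum_{u\in\mathcal A}\|\cdot\|_u^2$. Proposition 3, and the fact that a sum of minima is at most the minimum of the sum, give

$$\frac{r^w_Y(j)}{\Lambda_1}\le r'(j)\le\Lambda_2r^w_Y(j),\qquad\sum_{u\in\mathcal A}r^u_Y(j)\le r'(j).\tag{10}$$

The vectors $\phi(y)$ have Gram matrix $G$, and their inner products with $\psi\oplus0$ are the entries of $\Psi^\top\psi$. So $\psi^\top H\psi=\|\Pi(\psi\oplus0)\|^2$ for every $\psi$. In particular, $H$ is PSD.

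The vectors $\Pi\phi(j)$ and $\Pi(\psi_{\mathcal A}(j)\oplus0)$ are at distance at most $\sqrt{t(j)}$. The triangle inequality in each direction gives

$$r'(j)\le2h(j),\qquad h(j)\le2r'(j)+3t(j).$$

The first inequality and (10) prove the pointwise claim. For good pivots, (4) and (10) give

$$\sum_jq_j^2t(j)=\sum_{u\in\mathcal A}R^u(P_u)\le2k\sum_{u\in\mathcal A}R^u(Y)\le2k\sum_jq_j^2r'(j).$$

Hence $\sum_jq_j^2h(j)\le(6k+2)\sum_jq_j^2r'(j)\le(6k+2)\Lambda_2R^w(Y)$. ∎

### A.6. Proof of Theorem 2

*Construction.* Pivots chosen in step 1 have zero residual and satisfy (4). In step 2, a $(k-1)$-DPP sample $P$ obeys the volume sampling bound of Deshpande et al. (2006). In the notation of (8), applied to $L^u$,

$$\mathbb E\,R^u(P)=k\,e_k/e_{k-1}\le k\tau_{k-1} .$$

By Markov's inequality, $R^u(P)\le2k\tau_{k-1}$ with probability at least $1/2$. Also $\tau_{k-1}\le R^u(Y)$ whenever $|Y|<k$. A union bound over $\mathcal U$ shows that the pivots are good with probability at least $1-\delta$. This event does not depend on any user.

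Each pivot sample costs $\mathrm{poly}(k)N\log N$ in expectation, since a prototype involves at most $d$ features. Each of the $O(N)$ nodes costs $O(k^2|\mathcal U|^2)$. Together these give the stated time.

*Exactness.* By (7), the descent reaches $j$ with probability proportional to $q_j^2h(j)$. By Proposition 4, the acceptance probability is at most one for any pivots. An accepted item therefore has law proportional to $q_j^2r_Y^w(j)$, and Proposition 1 applies.

*Query time.* With good pivots, the expected number of descents per extension step is

$$\frac{2\Lambda_1\sum_jq_j^2h(j)}{R^w(Y)}\le(12k+4)\Lambda_1\Lambda_2\le f(k)D^3.\tag{11}$$

Each descent costs $O(k^2|\mathcal A|^2\log N)\le f(k)D^2\log N$. Computing $\mathcal A$, $H$, or an acceptance probability costs at most $f(k)D^2$. There are $O(k^2\log N)$ extension steps, for a total of $f(k)D^5\log^2N$. ∎

### A.7. Proof of Theorem 3

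*Upper bound.* Fix good pivots. Let

$$\ell_j=q_j^2\,\psi(j)^\top\big(\Sigma^{([N])}\big)^{+}\psi(j)$$

be the leverage scores of the lifted features, where $+$ denotes the pseudoinverse. They sum to at most $(k-1)|\mathcal U|$. For every PSD matrix $H'$, applying Cauchy–Schwarz to its rank-one components gives

$$q_j^2\psi(j)^\top H'\psi(j)\le\ell_j\sum_iq_i^2\psi(i)^\top H'\psi(i).$$

Put $s_j=\ell_j+\sum_{u\in\mathcal U}q_j^2t_u(j)/R^u(P_u)$, omitting terms with zero denominator. Then $\sum_js_j\le k|\mathcal U|$. Taking $H'$ to be $H$ padded with zeros shows that, for all $w$ and $Y$,

$$q_j^2h(j)\le s_j\sum_iq_i^2h(i).$$

By Proposition 4 and (11), every extension step returns $j$ with probability at most $f(k)D^3s_j$.

A uniform element of a $k$-DPP sample, conditioned on the other $k-1$ elements, is distributed as an extension step. So $\mathcal P_w(j\in Y)\le kf(k)D^3s_j$. Summing over $j$ proves the bound.

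*Lower bounds.* We use the following fact, which follows from strict positive definiteness.

> $(*)$ If all qualities are one and the points $W\boldsymbol b_j$ take exactly $k$ distinct values, then the $k$-DPP picks one item uniformly from each of the $k$ classes.

Take as items all $0/1$ vectors that have at most $d$ ones and last coordinate zero. Add $k-2^d$ distinct nonzero multiples of the last basis vector.

For a $d$-subset $T\subseteq[D-1]$, let $w$ be the indicator of $T\cup\{D\}$. There are exactly $k$ classes, and the indicator vector of $T$ is alone in its class. It is therefore sampled with probability one, so $X\ge\binom{D-1}d$.

For general matrices, take as items all $0/1$ vectors with at most $k-1$ ones. For $|T|=k-1$, let $W$ map $x$ to $\sum_{i\in T}x_i$. The classes correspond to the values $0,\dots,k-1$, and the indicator of $T$ is again alone in its class. ∎

### A.8. Proof of Theorem 4

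Let $\varepsilon=\sigma/(4C)\le1/4$, take $c$ from the OV hypothesis, and set $\gamma=\varepsilon/(2c)$. Let $m=d$ in the diagonal case and $m=k-1$ in the general case. Choose $k_0$ so that $m\ge c/\varepsilon$. Suppose the data structure exists, and let $U,V$ be an OV instance. We use the standard devices of tabulating blocks of coordinates and splitting $U$ into groups.

*Features.* Split the coordinates into $m$ blocks of equal length, padding with zeros. Create a feature $(a,s)$ for each block $a\in[m]$ and each binary string $s$ of that length, along with one extra feature. Then

$$D=O(n^{c/m})=O(n^\varepsilon).$$

The exponent of $D$ in the assumed time bounds is at most $2\gamma m$ in both cases. That factor is therefore also $O(n^\varepsilon)$.

*Items.* Each $x\in U$ becomes an item whose feature $(a,s)$ is $1$ if block $a$ of $x$ is orthogonal to $s$, and $0$ otherwise. For each $p\in\{0,1\}^m$, create a dummy item whose feature $(a,s)$ equals $p_a$ for all $s$. All these items have extra feature zero. In the diagonal case, add $k-2^d$ further dummies at distinct nonzero multiples of the extra basis vector. All qualities are one.

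*Users.* For $y\in V$, let $T_y$ consist of the $m$ features $(a,\text{block }a\text{ of }y)$. In the diagonal case, put weight one on $T_y$ and on the extra feature, and zero elsewhere. In the general case, let $W$ sum the features in $T_y$.

In both cases there are exactly $k$ classes. One class consists of the items equal to one on all of $T_y$: a single dummy, together with every $x$ orthogonal to $y$. If such an $x$ is present, then by $(*)$ an exact sample contains one with probability at least $1/2$. The data structure's output does so with probability at least $1/4$.

*Running time.* Split $U$ into groups of size $\Theta(n^{1/(2C)})$, add the dummies to each group, and preprocess each group separately. This takes $O(n^{3/2+\varepsilon})=O(n^{2-\varepsilon})$ time in total. Querying every group with every $y\in V$ takes expected time

$$O\big(n\cdot(n/N)\cdot N^{1-\sigma}\cdot n^\varepsilon\big)=O\big(n^{2-\sigma/(2C)+\varepsilon}\big)=O(n^{2-\varepsilon}).$$

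Answer yes exactly when some query returns an item of $U$ orthogonal to its $y$. There are no false positives, and a yes-instance is detected with probability at least $1/4$. Stopping at a constant multiple of the expected time, and repeating a constant number of times, gives a bounded-error $O(n^{2-\varepsilon})$ algorithm. This contradicts the OV hypothesis. ∎
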